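# Learning to Be Late via Iterated Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned supervised learning (GCSL) has guarantees for policies that observe the remaining horizon, but it is often run without this input. We ask what the iteration then optimizes when the episode length $T$ is large and data is sampled from the current policy. In every finite, strongly connected, deterministic environment where the agent can wait, it performs natural gradient *ascent* on the expected time to reach the goal. More precisely, the policy first matches its state distribution to the goal distribution, and then follows the gradient flow of Kemeny's constant, which blows up in finite time. With uniform goals, exceeding chance by a small fixed margin takes $\Theta(T^2)$ rounds with fresh data and $e^{\Theta(T^2)}$ rounds with a full replay buffer. At that point the agent needs $\Theta(T)$ steps on average to reach its goal. With any fixed amount of action noise, success decays to within $O(1/T)$ of chance and stays there, even from an optimal initial policy.

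## 1 Introduction

An agent can learn to reach goals by imitating itself: it labels each action with a state visited later and fits a policy to the labeled data. Ghosh et al. (2019) turned this idea into the iterative algorithm GCSL. They proved that in a deterministic environment, one exact fit to full-support data already gives an optimal policy.

That proof uses a policy that knows how many steps remain. Their implementation drops this input, and they suggest that sharing behavior across horizons pushes the agent toward short paths. Without the horizon, however, one fit is no longer enough. Most relabeled goals lie so far in the future that they say almost nothing about the current action, and the fitted policy depends on the goal only at order $1/T$. Everything then rests on iteration. *What does repeated self-imitation do with this weak signal?*

We show that the signal does not accumulate directly, because each round averages away the goal dependence learned in the previous one. What accumulates is a remainder of order $1/T^2$. This remainder is the gradient of a classical quantity, Kemeny's constant, which here equals the mean time to reach the goal. The iteration increases it. As the agent slows down, its actions become more informative about its distant future, and only then does the goal begin to matter.

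Our contributions are the limiting dynamics of horizon-free GCSL, matching upper and lower bounds on the time it spends at chance, and a proof that action noise makes this plateau permanent. The first two hold in the deterministic setting, where the horizon-conditioned algorithm succeeds in one round. All three concern exact tabular fitting with actions sampled from the policy. The implementation of Ghosh et al. also acts greedily, and Section 5.2 shows that this second change is decisive.

## 2 Preliminaries

**Goal reaching.** The state space $\mathcal S$ has $n\ge2$ elements and the action space $\mathcal A$ is finite. Episodes start from a distribution $\rho$ and last $T$ steps. Goals are drawn from a distribution $p$ with full support. Except in Theorem 3.3, we assume that:

- the dynamics are deterministic, with successor state written $sa$;
- every state can be reached from every other;
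- there is a wait action $\circ$, with $s\circ=s$.

A horizon-free policy is a family $\pi_g(a\mid s)=\pi(a\mid s,g)$. Its success probability and mean time to goal are
$$J(\pi)=\sum_g p(g)\Pr\nolimits_{\pi_g}(s_T=g),\qquad L(\pi)=\sum_g p(g)\,\mathbb E_{\pi_g}\big[\min\{t\ge0:s_t=g\}\big].$$
In the definition of $L$, the policy runs for as long as necessary. For $T\ge n-1$, following a shortest path and then waiting gives $J=1$ and $L\le n-1$. If $p$ is uniform, every *goal-blind* policy $b(a\mid s)$ has $J=1/n$, which we call chance.

**Hitting times.** A goal-blind policy $b$ is *positive* if all its probabilities are positive. It then induces an irreducible aperiodic chain $P$ with stationary row vector $\mu$. Let $Z=\sum_{t\ge0}(P^t-\mathbf 1\mu)$, so that $(I-P)Z=Z(I-P)=I-\mathbf 1\mu$, $Z\mathbf 1=0$ and $\mu Z=0$. Let $m(s,g)$ be the mean hitting time of $g$ from $s$, with $m(g,g)=0$, and let $\bar m(g)=\sum_s\mu(s)m(s,g)$. It is classical (Kemeny and Snell, 1960; Aldous and Fill, 2002, Ch. 2) that
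$$Z(s,g)=\mu(g)\big(\bar m(g)-m(s,g)\big),\qquad \mathcal K(b):=\operatorname{tr}Z=\sum_g\mu(g)m(s,g)\quad\text{for every }s.\tag{1}$$
The number $\mathcal K(b)$ is *Kemeny's constant*. Write $\Pi_p$ for the set of positive goal-blind policies with $\mu=p$. On this set, $\mathcal K(b)=L(b)$.

**Natural gradients.** We write a perturbation of $b$ as $b(1+v)$, where $\sum_a b(a\mid s)v(s,a)=0$. Gradients are taken in the Fisher metric of Kakade (2001),
$$\langle u,v\rangle_b=\sum_{s,a}\mu(s)b(a\mid s)u(s,a)v(s,a).$$

## 3 Self-Imitation without the Horizon

### 3.1 The Horizon-Free Iteration

Run a policy $b$ for one episode and draw a pair $0\le t<t'\le T$ uniformly. Let $N_b(s,a,g)$ be the law of $(s_t,a_t,s_{t'})$. Commanding a goal $c\sim p$ produces the relabeled data $N(\pi)=\sum_c p(c)N_{\pi_c}$. Marginals and conditionals of such laws are indicated by their arguments.

Fix a positive goal-blind policy $b_0$, for example the uniform one, and initialize the buffer at $D_0=N_{b_0}$. Each round fits the buffer by maximum likelihood and then adds new data:
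$$\pi_k(a\mid s,g)=D_k(a\mid s,g),\qquad D_{k+1}=(1-\beta_k)D_k+\beta_kN(\pi_k),\qquad 0<\beta_k\le1.\tag{2}$$
We assume $\sum_k\beta_k=\infty$ and set
$$\sigma_k=\sum_{j<k}\beta_j,\qquad \eta=\frac2{T+1}.$$
Training on fresh data corresponds to $\beta_k=1$ and $\sigma_k=k$. Keeping all data corresponds to $\beta_k=1/(k+2)$ and $\sigma_k=\log(k+1)+O(1)$. Constants below may depend on the environment, $p$ and $b_0$, but not on $T$ or the weights $\beta_k$.

### 3.2 Theoretical Analysis

There is exactly one policy $\hat b(0)\in\Pi_p$ of the form $b_0(a\mid s)e^{u(s)+u'(sa)}$ (Appendix A.3). Let $\hat b(\tau)$, $0\le\tau<\tau_*$, be the maximal solution of natural gradient ascent of $\mathcal K$ on $\Pi_p$ from this point. This flow does not depend on $T$ or $\rho$. Our main result says that GCSL follows it.

**Theorem 3.1.**

*(a) The lifetime $\tau_*$ is finite, and $\mathcal K(\hat b(\tau))$ increases strictly to infinity as $\tau\uparrow\tau_*$.*

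*(b) Fix $\bar\tau<\tau_*$. There are $c_0,C>0$ such that the following holds for all large $T$ and all $k$ with $\tau_k:=\eta^2\sigma_k\le\bar\tau$. With $r_k=\eta+e^{-c_0\eta\sigma_k}$,*
$$\max_{s,a,g}\big|\pi_k(a\mid s,g)-\hat b(\tau_k)(a\mid s)\big|\le Cr_k,\qquad \big|L(\pi_k)-\mathcal K(\hat b(\tau_k))\big|\le Cr_k.\tag{3}$$
*If $p$ is uniform, then also*
$$J(\pi_k)=\frac1n+\frac\eta n\Big(2\mathcal K(\hat b(\tau_k))-n+1+O(r_k)\Big).\tag{4}$$

The proof is in Appendix A.3. The exponential term in $r_k$ accounts for an initial phase, on the scale $\sigma_k\asymp T$, in which the state distribution moves to $p$. On the scale $\sigma_k\asymp T^2$, the time to goal rises. Equation (4) shows that success rises too, by an amount proportional to the added delay.

The mechanism can be read from the data. Segments labeled with $g$ end at $g$, but the policy fitted to them keeps running afterwards. It therefore spends an extra fraction $\eta Z(g,s)$ of its time at $s$. The next batch thus overweights, at each state, the goals that the agent has just left. The policy's preference for moving toward those goals has size $\eta Z(sa,g)$, and it gets copied into the behavior shared by all goals. Summing over $g$ gives $\eta^2Z^2(sa,s)$, and $Z^2(sa,s)$ is the derivative of $\operatorname{tr}Z$.

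Theorem 3.1 stops short of the singularity at $\tau_*$. The next result follows the iteration until it leaves chance.

**Theorem 3.2.** *Let $p$ be uniform. There are $\epsilon_0,c_0,C>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ and all large $T$, there is a first round $k_\epsilon$ with $J(\pi_{k_\epsilon})\ge1/n+\epsilon$, and*
$$\Big(\frac{\tau_*}4-o(1)\Big)T^2\le\sigma_{k_\epsilon}\le CT^2,\qquad c_0\,\epsilon T\le L(\pi_{k_\epsilon})\le C\epsilon T.$$

The proof is in Appendix A.4. Hence $k_\epsilon=\Theta(T^2)$ with fresh data and $k_\epsilon=e^{\Theta(T^2)}$ with a full buffer. The first policy to beat chance by $\epsilon$ is slower than the initial one by a factor of order $\epsilon T$.

This escape requires that the agent can make its own chain mix slowly. Noise removes that option.

**Theorem 3.3.** *Let $p$ be uniform, and consider any finite stochastic environment in which every goal-blind policy induces an irreducible aperiodic chain. There are $c_0,C>0$ such that for all large $T$, every initial buffer $D_0=N(\pi)$, and every $k$,*
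$$\big|J(\pi_k)-1/n\big|\le C\big(e^{-c_0\sigma_k}+1/T\big).$$

The proof is in Appendix A.5. The hypothesis holds for any environment of Section 2 if each action is replaced by a uniformly random one with probability $\zeta>0$. There, a horizon-free policy can achieve $J\ge(1-\zeta)^{n-1}$ for every $T\ge n-1$. Starting GCSL from that policy does not prevent the collapse.

## 4 Related Work

Hindsight relabeling goes back to Kaelbling (1993). For horizon-conditioned GCSL, Štrupl et al. (2025) extend the deterministic guarantee of Ghosh et al. (2019) to stability results near deterministic kernels, at a fixed episode length. Štrupl et al. (2022), Paster et al. (2022) and Brandfonbrener et al. (2022) describe failures caused by random outcomes. Theorems 3.1 and 3.2 involve no randomness in the transitions.

The closest work is Eysenbach et al. (2022). They split each round into averaging over commanded tasks and reweighting by achieved outcomes, and they give an example in which iteration lowers performance. We use their decomposition. Our results determine the net effect of the two steps in every environment of Section 2, and Section 5.3 covers their discounted relabeling scheme.

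Zhou et al. (2026) show that, for a fixed dataset, distant goals carry less information about actions. We follow this effect as the dataset is regenerated. Russo (2026) and Brun and Sun (2026) prove improvement and convergence for conditioning on a single notion of success, where there is no averaging across goals. To our knowledge, neither the limiting dynamics nor the length of the plateau was previously known for the multi-goal iteration.

State marginal matching, which appears here as the initial phase, was proposed as an exploration objective by Lee et al. (2019). Gradient methods have been designed to minimize Kemeny's constant (Franssen et al., 2024), whereas here its gradient arises implicitly and with the opposite sign. Extracting a second-order drift along a manifold of equilibria is a standard technique, used for stochastic gradient descent by Li et al. (2022).

## 5 Examples and Variants

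### 5.1 Every Goal One Step Away

Let $\mathcal S=\mathcal A=\mathbb Z_n$ and $sa=s+a$, with $p$ and $b_0$ uniform. By symmetry, $\hat b(\tau)$ waits with some probability $y(\tau)$ and otherwise jumps to a uniformly chosen other state. Equation (14) below gives
$$\frac{\dot y}{y}=\mathcal K=\frac{(n-1)^2}{n(1-y)},\qquad y(0)=\frac1n,\qquad\text{so}\qquad \tau_*=\frac{n\log n-n+1}{(n-1)^2}.$$
Even with two states, on-policy GCSL stays at chance for at least $(2\log2-1-o(1))T^2/4$ rounds. During this time it learns to stand still.

### 5.2 Greedy Action Selection

Let $b_0$ be uniform and $T$ large. By Lemma A.3(iii), every action maximizing $\pi_0(a\mid s,g)$ minimizes the hitting time $m(sa,g)$ under $b_0$. Such an action strictly decreases $m(\cdot,g)$ when $s\ne g$, and remains at $g$ otherwise. The greedy version of $\pi_0$ therefore has $J=1$. This is one step of policy iteration from the random policy, in the spirit of Laidlaw et al. (2023).

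Greedy data collection thus changes the algorithm fundamentally, and our theorems do not conflict with the experiments of Ghosh et al. Using greedy actions only at evaluation is not enough. In Section 5.1, for fixed $\tau\in(0,\tau_*)$ and large $T$, the greedy policy always waits.

### 5.3 Discounted Relabeling

Suppose instead that episodes are infinite and $(t,t')$ has probability $(1-\gamma)^2\gamma^{t'-1}$. Let $J$ be the normalized discounted occupancy of the commanded goal. All three theorems then hold with $\eta=1-\gamma$ and $T$ replaced by $2/(1-\gamma)$. Appendix A.6 gives the necessary changes.

## 6 Discussion and Future Work

With long episodes, horizon-free self-imitation makes the agent's actions predictive of its future by slowing the agent down. The horizon input and greedy data collection each avoid this effect in deterministic environments, and removing both costs quadratically many rounds or more.

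Our analysis fixes the environment and lets $T$ grow, and it does not cover finite samples or function approximation. It also ends at round $k_\epsilon$. We have not shown whether the iteration later becomes optimal in deterministic environments, or whether the constant $\tau_*/4$ in Theorem 3.2 is exact.

## A Theoretical Analysis

In Appendices A.1 and A.2, implied constants depend only on the environment, on $p$, and on a lower bound $w$ for the wait probabilities. In particular, they stay uniform as hitting times grow. We write $e_s$ for a unit row vector and $p_{\min}=\min_gp(g)$.

### A.1 Estimates for a Single Chain

For a positive policy $b$, define
$$h=2\max_g\bar m(g),\qquad \nu=\max_g\frac1{\mu(g)},\qquad \xi=\eta h.$$
Put $h_a=h$ for $a\ne\circ$, and $h_\circ=\nu$. Averaging $m(s,g)\le m(s,y)+m(y,g)$ over $y\sim\mu$ gives $m(s,g)\le\mathcal K+\bar m(g)\le h$. Hence $h\ge1$, and Kac's return time formula gives $\nu\le1+h\le2h$. By (1),
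$$-\mathcal K\le\frac{Z(s,g)}{\mu(g)}\le\bar m(g),\qquad |Z(s,g)|\le h\mu(g),\qquad\sum_g|Z(s,g)|\le2\mathcal K.\tag{5}$$
The last bound holds because $Z(s,g)\le Z(g,g)$, $Z(g,g)\ge0$, and rows of $Z$ sum to zero. Define
$$\alpha_g(s,a)=\frac{Z(sa,g)-PZ(s,g)}{\mu(g)},\qquad G_b(s,a)=\frac{Z^2(sa,s)-PZ^2(s,s)}{\mu(s)}.$$
Thus $\alpha_g(s,a)=Pm(s,g)-m(sa,g)$. We have
$$\alpha_g(s,\circ)=\frac{\mathbb 1[s=g]}{\mu(g)}-1,\qquad |\alpha_g(s,a)|\le h_a,\qquad\sum_g\mu(g)\alpha_g=0,\qquad G_b(s,\circ)=\bar m(s).$$

Differentiating $\mu P=\mu$, $(I-P)Z=I-\mathbf 1\mu$ and $\mu Z=0$ gives the standard formulas (Schweitzer, 1968)
$$d\mu=\mu\,dP\,Z,\qquad dZ=Z\,dP\,Z-\mathbf 1\,d\mu\,Z.$$
In the direction $v$, these yield
$$d\log\mu(g)[v]=\langle\alpha_g,v\rangle_b,\qquad d\mathcal K[v]=\operatorname{tr}(dP\,Z^2)=\langle G_b,v\rangle_b.\tag{6}$$

**Lemma A.1.** *Let $b'=b(1+v)$ with $\|v\|_\infty\le1/2$. If $f$ is any of $\mu(g)$, $m(s,g)$, $\bar m(g)$ or $\mathcal K$, then*
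$$f(b')=f(b)+df[v]+O\big(f(b)\|v\|_\infty^2\big),\qquad df[v]=O\big(f(b)\|v\|_\infty\big).$$
*Moreover, $h$ and $\nu$ change by factors $1+O(\|v\|_\infty)$, $Z(s,g)$ changes by $O(h\mu(g)\|v\|_\infty)$, and $\alpha_g(s,a)$ changes by $O(h_a\|v\|_\infty)$.*

*Proof.* We use the tree formulas $\mu(g)=\Sigma_g/\sum_y\Sigma_y$ and $m(s,g)=\Sigma_{sg}/\Sigma_g$ (Pitman and Tang, 2018). Here $\Sigma_g$ sums the products of transition probabilities over spanning trees directed toward $g$. Likewise, $\Sigma_{sg}$ sums over two-tree spanning forests in which $g$ is a root and $s$ lies in the other tree.

Each $f$ is therefore a ratio of polynomials in $b$ with nonnegative coefficients and degree at most $2n$. The two estimates hold for monomials, hence for such polynomials, hence for their ratios. The remaining claims follow from (1) and the formulas for $\alpha_g$. ∎

**Lemma A.2.** *For all states $c,g$,*
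$$d\mu(g)[\alpha_g]=2Z(g,g)-1+\mu(g),\qquad d\bar m(g)[\alpha_c]\le-\mathbb 1[c=g]\,\bar m(g)^2+O(h\mathcal K).$$

*Proof.* Let $f=Z(\cdot,c)/\mu(c)$, so that $(I-P)f=e_c^\top/\mu(c)-\mathbf 1$. Put $F=\operatorname{diag}(f)$ and $V=\operatorname{diag}((I-P)f)$. In the direction $\alpha_c$,
$$dP=PF-\operatorname{diag}(Pf)P=F(I-P)-(I-P)F+VP.$$
Set $X=Z(g,c)/\mu(c)$ and $Y=PZ(c,g)/\mu(g)$. Substitution gives $d\mu=\mu F+e_cPZ$, so $d\mu(g)=\mu(g)(X+Y)$. Taking $c=g$ proves the first claim. Substitution also gives
$$dZ(g,g)=\mu(g)XY-\mu(g)Zf(g)-PZ^2(g,g)-PZ^2(c,g).$$
By (5), each of the last three terms has absolute value at most $2h\mathcal K\mu(g)$. Since $\bar m(g)=Z(g,g)/\mu(g)$,
$$d\bar m(g)=-X\big(\bar m(g)-Y\big)-\bar m(g)Y+O(h\mathcal K).$$
If $c=g$, then $X=\bar m(g)$ and the first two terms sum to $-\bar m(g)^2$. In general, $X,Y\ge-\mathcal K$ and $0\le\bar m(g)-Y\le h$, so each of them is at most $h\mathcal K$. ∎

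Let $B_b(s,g)$ be the probability that a relabeled sample has $t=0$, $s_0=s$ and $s_{t'}=g$.

**Lemma A.3.** *If $b(\circ\mid s)\ge w$ for all $s$ and $\xi$ is small enough, then:*

*(i) $N_b(s,g)=\mu(s)\mu(g)(1+O(\xi))$ and $B_b(s,g)=\eta\rho(s)\mu(g)(1+O(\xi))$;*

*(ii) $N_b(s)=\mu(s)+\eta\,\rho Z(s)+O(\xi^2\mu(s))$;*

*(iii) $N_b(a\mid s,g)=b(a\mid s)\big(1+\eta\alpha_g(s,a)+O(\eta h_a\xi)\big)$;*

*(iv) $P^T(s,g)=\mu(g)+O(\xi^2)$.*

*Proof.* We first bound mixing. Every nontrivial cut is crossed outward during a commute between states on its two sides. Its stationary outward flow is therefore at least $1/(2h)$. Any function $f$ has a gap of at least $\operatorname{osc}(f)/n$ between consecutive values, where $\operatorname{osc}f=\max f-\min f$. Using $P(x,x)\ge w$,
$$\operatorname{Var}_\mu f-\operatorname{Var}_\mu Pf=\sum_x\mu(x)\operatorname{Var}_{P(x,\cdot)}f\ge w\sum_{x,y}\mu(x)P(x,y)\big(f(y)-f(x)\big)^2\ge\frac{w\operatorname{osc}(f)^2}{2hn^2}.$$
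Sum this over $f,Pf,\dots,P^{\ell-1}f$ with $\ell=\lceil2hn^2/w\rceil$. Oscillation is nonincreasing under $P$, and $\operatorname{Var}_\mu f\le\operatorname{osc}(f)^2/4$. Hence $\operatorname{osc}(P^\ell f)\le\operatorname{osc}(f)/2$.

With $R_t=P^t-\mathbf 1\mu$, it follows that $\|R_t(x,\cdot)\|_1\le2^{1-\lfloor t/\ell\rfloor}$, which proves (iv). Also, $R_{j\ell+i}=R_{j\ell}P^i$, and
$$\sum_{i<\ell}P^i(y,s)=\ell\mu(s)+(I-P^\ell)Z(y,s)\le(\ell+2h)\mu(s).$$
Summing over blocks of length $\ell$ gives
$$\sum_t|R_t(x,s)|=O(h\mu(s)),\qquad\sum_tt\,|R_t(x,s)|=O(h^2\mu(s)).\tag{7}$$

Let $M=T(T+1)/2$, so that $T/M=\eta$ and $1/M\le\eta^2$. By the Markov property,
$$N_b(s,a,g)=\frac{b(a\mid s)}M\sum_{t+j<T}\big(\mu(s)+\rho R_t(s)\big)\big(\mu(g)+R_j(sa,g)\big).$$
Since $\sum_{t<T}(T-t)R_t=TZ-\sum_t\min(t,T)R_t$, equation (7) gives
$$N_b(s,a,g)=b(a\mid s)\mu(s)\mu(g)\Big[1+\eta\frac{\rho Z(s)}{\mu(s)}+\eta\frac{Z(sa,g)}{\mu(g)}+O(\xi^2)\Big].$$
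This proves the first half of (i), part (ii), and part (iii) for $a\ne\circ$. The second half of (i) follows from (7) and $B_b(s,g)=\rho(s)M^{-1}\sum_{t'=1}^TP^{t'}(s,g)$.

For the wait action, the sum over $j$ telescopes:
$$\frac{N_b(s,\circ,g)}{b(\circ\mid s)}-N_b(s,g)=\frac1M\sum_{t<T}\rho P^t(s)\big(\mathbb 1[s=g]-P^{T-t}(s,g)\big).$$
By (7) and $|R_j|\le1$, the right side is $\eta\mu(s)\big(\mathbb 1[s=g]-\mu(g)+O(\xi)\big)$. Dividing by $N_b(s,g)$ proves (iii) for $a=\circ$. ∎

### A.2 The Drift of One Round

Let $b_k(a\mid s)=D_k(a\mid s)$ be the average policy in the buffer. At $k=0$ this is the initial policy. We suppress the index $k$ and use primes for round $k+1$. Quantities without a goal superscript refer to $b$, while $P^{(c)},\mu^{(c)},Z^{(c)}$ refer to $\pi_c$. Write
$$\pi_g=b(1+\varepsilon_g),\qquad q(g)=D(g),\qquad\Delta=\|p-\mu\|_1.$$
Let $B$ be the mixture of the arrays $B_{b_0}$ and $B_{\pi_c}$ with the same weights that form $D$. Let $\Lambda$ and $\Gamma$ be the least numbers such that, for all arguments,
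$$\begin{gathered}|D(s,g)-\mu(s)\mu(g)|\le\Lambda\mu(s)\mu(g),\qquad|B(s,g)-\eta\rho(s)\mu(g)|\le\Lambda\eta\rho(s)\mu(g),\\ |\varepsilon_g(s,a)-\eta\alpha_g(s,a)|\le\Gamma\eta h_a.\end{gathered}\tag{8}$$

**Lemma A.4.** *There is $\bar\xi>0$ with the following property. Let $k\ge1$, and suppose $\xi_j\le\bar\xi$ and $b_j(\circ\mid\cdot)\ge w$ for all $j<k$. Then $\xi_j\le2\bar\xi$ and $\Lambda_j,\Gamma_j=O(\xi_j)$ for all $j\le k$.*

*Proof.* Lemma A.3 gives the claim at $j=0$. Consider a step at which $\Gamma\le1$ and $\Lambda,\xi$ are small. Then $|\varepsilon_c(s,a)|\le2\eta h_a\le4\xi$, so Lemmas A.1 and A.3 apply to every $\pi_c$, with $w/2$ in place of $w$.

Let $N=N(\pi)$. Conditional on $(s,g)$, or on $s$ alone, the commanded goal has law $p(c)(1+O(\xi))$. With $\bar\varepsilon=\sum_cp(c)\varepsilon_c$, we obtain
$$\frac{N(a\mid s,g)}{b(a\mid s)}=1+\bar\varepsilon+\eta\alpha_g+O(\eta h_a\xi),\qquad\frac{N(a\mid s)}{b(a\mid s)}=1+\bar\varepsilon+O(\eta h_a\xi).$$
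The new data enters $\pi'_g(\cdot\mid s)$ with weight $\beta N(s,g)/D'(s,g)$ and enters $b'(\cdot\mid s)$ with weight $\beta N(s)/D'(s)$. Both weights equal $\beta(1+O(\Lambda+\xi))$. Hence, up to errors $O(\beta\eta h_a(\Lambda+\xi))$,
$$\frac{\pi'_g}{b}=1+(1-\beta)\varepsilon_g+\beta(\bar\varepsilon+\eta\alpha_g),\qquad\frac{b'}b=1+\beta\bar\varepsilon.$$
Dividing these relations cancels $\bar\varepsilon$:
$$\varepsilon'_g=(1-\beta)\varepsilon_g+\beta\eta\alpha_g+O\big(\beta\eta h_a(\Lambda+\xi)\big).$$
Since $b'=b(1+O(\beta\xi))$, Lemma A.1 controls the changes in $\mu$, $h_a$ and $\alpha_g$. Together with Lemma A.3(i), this gives
$$\Lambda'\le(1-\beta)\Lambda+C\beta\xi,\qquad\Gamma'\le(1-\beta)\Gamma+C\beta(\Lambda+\xi),\qquad\xi'=\xi(1+O(\beta\xi)).$$
Choose $C_1\ge2C$ and $C_2\ge2C(C_1+1)$ large enough for the base case. Then take $\bar\xi$ small enough that $(1-\beta/2)\xi\le\xi'\le2\xi$ and that $2C_1\bar\xi$ and $2C_2\bar\xi$ meet the smallness conditions above. The inequalities $\Lambda\le C_1\xi$ and $\Gamma\le C_2\xi$ now propagate by induction. ∎

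**Lemma A.5.** *At each step $j<k$ in Lemma A.4, both $b'/b-1$ and $\log(b'/b)$, evaluated at $(s,a)$, equal*
$$\beta\eta\sum_c\big(p(c)-q(c)\big)\alpha_c(s,a)+\beta\eta^2G_b(s,a)+O\big(\beta\eta h_a\xi(\Delta+\xi)\big).\tag{9}$$
*In particular, with $\bar\alpha=\sum_cp(c)\alpha_c$,*
$$b'/b-1=\beta\eta\bar\alpha+O(\beta\xi^2).\tag{10}$$

*Proof.* The dynamics are deterministic, and the weight of $(t,t')$ does not depend on $t<t'$. We may therefore telescope $\sum_{t<t'}(\mathbb 1[s_t=s]-\mathbb 1[s_{t+1}=s])$ along each trajectory. This gives the exact identity
$$D(s,c)-\sum_{x,a:\,xa=s}D(x,a,c)=B(s,c)-\mathbb 1[s=c]\sum_yB(y,c).$$
Let $\lambda_c(s)=D(s\mid c)$. Since $D(x,a,c)=q(c)\lambda_c(x)\pi_c(a\mid x)$, the identity reads
$$\lambda_c\big(I-P^{(c)}\big)=\sum_y\frac{B(y,c)}{q(c)}(e_y-e_c).$$
Multiply by $Z^{(c)}$. Equation (8) and Lemma A.1 give
$$\lambda_c(s)=\mu^{(c)}(s)+\eta\rho Z(s)-\eta Z(c,s)+O(\xi^2\mu(s)).$$
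Comparing with Lemma A.3(ii) for $\pi_c$, the initial distribution cancels:
$$N_{\pi_c}(s)=\lambda_c(s)+\eta Z(c,s)+O(\xi^2\mu(s)).\tag{11}$$

By the definition of $b$, $\sum_cD(s,c)\varepsilon_c(s,a)=0$. Thus (2) gives exactly
$$\frac{b'(a\mid s)}{b(a\mid s)}-1=\frac\beta{D'(s)}\sum_c\big(p(c)N_{\pi_c}(s)-q(c)\lambda_c(s)\big)\varepsilon_c(s,a).$$
Both $D'(s)$ and $\lambda_c(s)$ equal $\mu(s)(1+O(\xi))$, and $q=\mu(1+O(\xi))$. Inserting (11) and (8), the right side becomes
$$\beta\sum_c\Big[p(c)-q(c)+\eta\frac{\mu(c)Z(c,s)}{\mu(s)}+O(\xi(\Delta+\xi))\Big]\Big[\eta\alpha_c(s,a)+O(\eta h_a\xi)\Big].$$
The first bracket is $O(\Delta+\xi)$, and
$$\sum_c\frac{\mu(c)Z(c,s)}{\mu(s)}\alpha_c(s,a)=G_b(s,a).$$
This proves (9) for $b'/b-1$. The square of that quantity is absorbed by the error term, so (9) also holds for the logarithm. Finally, (10) follows from $\sum_c\mu(c)\alpha_c=0$, $q=\mu(1+O(\xi))$ and $|G_b|\le h^2$. ∎

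We now remove the hypothesis on waiting. Define
$$W(b)=\sum_sp(s)\log b(\circ\mid s)<0,\qquad w=e^{W(b_0)/p_{\min}}.$$

**Lemma A.6.** *For small enough $\bar\xi$, if $k\ge1$ and $\xi_j\le\bar\xi$ for all $j<k$, then $b_j(\circ\mid\cdot)\ge w$ for all $j\le k$, and $\sigma_k\le4|W(b_0)|/(p_{\min}\eta^2)$.*

*Proof.* Any policy with $W\ge W(b_0)$ has all wait probabilities at least $w$. It therefore suffices to show inductively that $W'-W\ge\beta\eta^2p_{\min}/4$.

Let $\chi^2=\sum_s(p(s)-\mu(s))^2/\mu(s)$. Then $\Delta\le\min(\chi,2)$ and $\nu\le(1+\chi^2)/p_{\min}^2$. Also,
$$\sum_s\frac{p(s)(p(s)-q(s))}{\mu(s)}=\sum_s\frac{(p(s)-\mu(s))(p(s)-q(s))}{\mu(s)}=\chi^2+O(\xi\Delta).$$
Applying (9) with $a=\circ$ gives
$$W'-W=\beta\eta\Big[\chi^2+\eta\sum_sp(s)\bar m(s)+O\big(\xi\chi+\xi\chi^2+\xi^2\big)\Big].$$
For small $\bar\xi$, the error is at most $\chi^2+C\xi^2$ in absolute value. The middle term is at least $p_{\min}\xi/2$. Hence $W'-W\ge\beta\eta\xi p_{\min}/4$, and $\xi\ge\eta$ completes the induction. ∎

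At all rounds covered by Lemma A.6, Lemma A.1 and (1) give
$$p_{\min}\mathcal K(b)/2\le L(\pi)\le2h.\tag{12}$$
Lemmas A.1 and A.3(iv) also give
$$\Pr\nolimits_{\pi_g}(s_T=g)=\mu(g)+\eta\,d\mu(g)[\alpha_g]+O(\xi^2).$$
For uniform $p$, summing over $g$ with Lemma A.2 yields
$$J(\pi)=\frac1n+\frac\eta n\big(2\mathcal K(b)-n+1\big)+O(\xi^2).\tag{13}$$

### A.3 Proof of Theorem 3.1

**Coordinates.** We use a form of matrix scaling (Sinkhorn and Knopp, 1967). Let $\mathcal N$ be the space of functions $u(s)+u'(sa)$ on $\mathcal S\times\mathcal A$. Given $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ and a positive distribution $\mu$, minimize $\sum F(\log F-1-\theta)$ over arrays $F\ge0$ satisfying
$$\sum_aF(y,a)=\mu(y)=\sum_{s,a:\,sa=y}F(s,a)\quad\text{for all }y.$$
A positive feasible point exists: take a small multiple of the stationary flow of $b_0$ and put the remaining mass on waiting. The minimizer is therefore unique and positive, and it is characterized by $\log F-\theta\in\mathcal N$.

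Consequently, exactly one positive policy $b=\Phi(\theta,\mu)$ has stationary law $\mu$ and satisfies $\log b-\theta\in\mathcal N$. The objective has positive definite Hessian, and changing $\mu$ translates the affine constraint set along the wait coordinates. The implicit function theorem shows that $\Phi$ is smooth. In particular, $\hat b(0)=\Phi(\log b_0,p)$.

**Part (a).** Take the maximal solution of
$$\dot{\hat\theta}=G_{\Phi(\hat\theta,p)},\qquad\hat\theta(0)=\log b_0,$$
and put $\hat b=\Phi(\hat\theta,p)$. The tangent space of $\Pi_p$ is the orthogonal complement of $\mathcal N$ under $\langle\cdot,\cdot\rangle_{\hat b}$. The velocity $v=\frac d{d\tau}\log\hat b$ is tangent and differs from $G_{\hat b}$ by an element of $\mathcal N$. It is therefore the orthogonal projection of $G_{\hat b}$. By (6), $\hat b$ is the natural gradient flow and $\dot{\mathcal K}=\|v\|_{\hat b}^2$.

The direction $v^\circ(s,a)=\mathbb 1[a=\circ]/\hat b(\circ\mid s)-1$ is also tangent, since it has $dP=I-P$. Hence
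$$\frac d{d\tau}W(\hat b)=\langle v,v^\circ\rangle_{\hat b}=\langle G_{\hat b},v^\circ\rangle_{\hat b}=\sum_sp(s)\bar m(s)=\mathcal K(\hat b)>0.\tag{14}$$
Thus $v\ne0$ and $\mathcal K$ increases strictly. Since $W<0$, the lifetime is at most $|W(\hat b(0))|/\mathcal K(\hat b(0))$.

If $\mathcal K$ stayed bounded, then so would $h\le2\mathcal K/p_{\min}$ and $|G|\le h^2$. The solution $\hat\theta$ would stay bounded and could be continued, a contradiction. So $\mathcal K\to\infty$, and this lifetime is $\tau_*$.

**Part (b).** Set $\theta_0=\log b_0$ and
$$\theta_{k+1}=\theta_k+\log\frac{b_{k+1}}{b_k}-\beta_k\eta\sum_c\big(p(c)-q_k(c)\big)\alpha_{c,k}.$$
Every $\alpha_{c,k}$ lies in $\mathcal N$, so $b_k=\Phi(\theta_k,\mu_k)$. Let $H_k=\mathrm{KL}(p\|\mu_k)$.

We argue by induction, as long as $H_k\le H_0+1$ and $\theta_k$ is within distance $1$ of $\hat\theta([0,\bar\tau])$. These conditions keep $b_k$ in a fixed compact set of positive policies. Thus $\xi_k=O(\eta)$, and Appendix A.2 applies for large $T$. Constants may now depend on this compact set.

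By (6), the gradient of $H$ is $-\bar\alpha$. Equation (10) and Taylor's theorem give
$$H'-H\le-\beta\eta\|\bar\alpha\|_b^2+C\beta\big(\eta^2\|\bar\alpha\|_b+\eta^2\|\bar\alpha\|_b^2+\eta^4\big)\le-\tfrac12\beta\eta\|\bar\alpha\|_b^2+C'\beta\eta^3.$$
Since $\bar\alpha(s,\circ)=p(s)/\mu(s)-1$, we have $\|\bar\alpha\|_b^2\ge w\chi^2\ge wH$. Therefore
$$H_k\le H_0e^{-w\eta\sigma_k/2}+O(\eta^2).$$
Pinsker's inequality gives $\Delta_k=O(r_k)$ with $c_0=w/4$. By (9) and the smoothness of $\Phi$,
$$\theta_{k+1}=\theta_k+\beta_k\eta^2\big(G_{\Phi(\theta_k,p)}+O(r_k)\big).$$
This is an Euler scheme for $\hat\theta$ with steps $\beta_k\eta^2$. Its accumulated perturbation is
$$O\Big(\eta^2\sum_{j<k}\beta_jr_j\Big)=O\big(\eta^3\sigma_k+\eta\big)=O(\eta).$$
The discrete Grönwall inequality gives $\theta_k=\hat\theta(\tau_k)+O(\eta)$. For large $T$, this bound and the bound on $H_k$ close the induction.

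We conclude that $b_k=\hat b(\tau_k)+O(r_k)$, and (8) gives $\pi_k=b_k+O(\eta)$. The function $L$ is smooth on positive policies and equals $\mathcal K$ on $\Pi_p$. This proves (3), and (13) proves (4). ∎

### A.4 Proof of Theorem 3.2

Fix $\xi_*\in(0,\bar\xi]$, and let $k_*$ be the first round with $\xi_k>\xi_*$. For large $T$ we have $k_*\ge1$. By Lemma A.6 and $\sum_k\beta_k=\infty$, this round exists and $\sigma_{k_*}=O(T^2)$. Also, $\xi_k\le2\xi_*$ for all $k\le k_*$.

We claim that $\mathcal K$ is comparable to $h$ at round $k_*$. The step from $k_*-1$ to $k_*$ increases $h$, so some $g$ satisfies $\bar m'(g)>h/2\ge\bar m(g)$. For small $\bar\xi$, Lemma A.1 gives $\bar m(g)\ge h/4$. By (10) and Lemmas A.1 and A.2,
$$0<\bar m'(g)-\bar m(g)\le\beta\eta\Big(-\frac{h^2}{16n}+Ch\mathcal K+C\xi h^2\Big).$$
After decreasing $\bar\xi$, this forces $\mathcal K\ge h/(32nC)$ at round $k_*-1$. By Lemma A.1, $\mathcal K\ge c_1h$ at round $k_*$, where $c_1>0$ does not depend on $\xi_*$.

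Equation (13) now gives, for small $\bar\xi$ and large $T$,
$$J(\pi_{k_*})-\frac1n\ge\frac{2c_1\xi_*}n-O(\xi_*^2+\eta)\ge\frac{c_1\xi_*}n.$$
Choose $\xi_*=n\epsilon/c_1$. Then $k_\epsilon\le k_*$, which proves the upper bound on $\sigma_{k_\epsilon}$.

At round $k_\epsilon$ we have $\xi=O(\epsilon)$, so (12) gives $L=O(\epsilon T)$. Conversely, (13) gives $\epsilon\le2\eta\mathcal K/n+O(\epsilon^2)$. For small $\epsilon_0$, this and (12) imply $L\ge c_0\epsilon T$.

Finally, for each $\bar\tau<\tau_*$, equation (4) shows that $J(\pi_k)=1/n+O(\eta)$ whenever $\eta^2\sigma_k\le\bar\tau$. Hence $\sigma_{k_\epsilon}>\bar\tau/\eta^2$ for large $T$, which proves the lower bound. ∎

### A.5 Proof of Theorem 3.3

Every policy induces a primitive matrix, so $P^{n^2}$ has positive entries by Wielandt's bound. The set of all policies is compact, so these entries are at least some $\kappa>0$, uniformly. Thus $\mu\ge\kappa$, mixing is uniformly geometric, and $Z$ is uniformly bounded. In particular,
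$$N_b(s,a,g)=\mu(s)b(a\mid s)\mu(g)+O(\eta).\tag{15}$$
For large $T$, every buffer therefore satisfies $D(s,g)>0$ and $D(g)\ge\kappa/2$.

By (15), each array $N_b(\cdot,\cdot,g)$ satisfies the stationary flow equations of the environment up to $O(\eta)$. These equations are linear, so the same holds for the buffer. With $\lambda_g=D(\cdot\mid g)$, this says $\lambda_g(I-P^{(g)})=O(\eta)$. Multiplying by $Z^{(g)}$ gives $\lambda_g=\mu^{(g)}+O(\eta)$.

Equations (2) and (15) now yield
$$\lambda'_g=(1-\tilde\beta_g)\lambda_g+\tilde\beta_g\sum_c\omega_g(c)\lambda_c+O(\beta\eta),$$
where
$$\omega_g(c)=\frac{\mu^{(c)}(g)}{\sum_y\mu^{(y)}(g)}\ge\frac\kappa n,\qquad\tilde\beta_g=\frac{\beta N(g)}{D'(g)}\in\Big[\frac{\beta\kappa}2,\ \min\Big(1,\frac{2\beta}\kappa\Big)\Big].$$
Each of these convex combinations puts weight at least $\beta\kappa^2/(2n)$ on every $\lambda_c$. The diameter $d=\max_{g,c}\|\lambda_g-\lambda_c\|_1$ therefore obeys
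$$d'\le(1-\beta\kappa^2/2)\,d+O(\beta\eta),\qquad\text{so}\qquad d_k\le2e^{-\kappa^2\sigma_k/2}+O(\eta).$$
Since $J(\pi_k)=\frac1n\sum_g\lambda_g(g)+O(\eta)=\frac1n+O(d_k+\eta)$, the theorem follows. ∎

### A.6 Discounted Relabeling

Let $\eta=1-\gamma$ and $Q=\eta(I-\gamma P)^{-1}$. Then
$$N_b(s,a,g)=\rho Q(s)\,b(a\mid s)\,Q(sa,g),\qquad B_b(s,g)=\eta\rho(s)PQ(s,g).$$
By (7) and $1-\gamma^t\le\eta t$,
$$Q(s,g)=\mu(g)+\eta Z(s,g)+O(\xi^2\mu(g)).$$
This expansion, together with $(I-P)Q=(\eta/\gamma)(I-Q)$ for the wait action, gives Lemma A.3(i)–(iii). Under the hypotheses of Theorem 3.3, uniform mixing gives (15).

The telescoping identity in Lemma A.5 still holds because the sampling weight depends only on $t'$. The discounted objective adds $\frac\eta n\sum_g\rho Z(g)+O(\xi^2)$ to (13), and this sum vanishes since $Z\mathbf 1=0$. The remaining steps are unchanged.
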